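# What the Gaussian Transform Sees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian transform (GT) of Jin, Mémoli and Wan compares neighborhoods through their covariance matrices alone. It was proposed as a cheap substitute for the Wasserstein transform (WT) and as a way to expose latent structure. For the Gaussian kernel we justify both uses, with no assumption on the data distribution. (1) The error made in replacing WT by GT is bounded, with a constant independent of the dimension, by the distortion that GT itself produces at finer scales. This is a multiscale converse of Gelbrich's inequality. (2) A probability measure is a countable mixture of densities on Lipschitz manifolds, of any dimensions, if and only if the distortion of GT is square summable over scales at almost every point. Both proofs follow the local covariance along a stochastic process that zooms into the data.

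## 1 Introduction

Optimal transport gives a way to compare the neighborhoods of two data points. The Wasserstein transform [MSW19] takes the resulting cost as a new distance, and thereby refines mean shift (MS), which compares only local means. The Gaussian transform [JMW20] avoids the transport problems by replacing each neighborhood with a Gaussian.

Two questions are left open by this construction. The first is how much the replacement loses. Gelbrich's inequality [Gel90] says that passing to Gaussians can only decrease the Wasserstein distance, and [JMW20, Proposition 3.2] shows that nothing is lost for two line segments. The second is which structures covariances can recognize. They are known to find tangent spaces and intersections when the data are *assumed* to lie on manifolds [LMR17, ACLZ17, MMM20]. Whether conditions on local variances can force rectifiability is left open in [MNWY18].

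We answer both questions for GT with the Gaussian kernel, evaluated on and near the data. Theorem 3.1 bounds the loss by a quantity computed from GT alone. Theorem 3.3 shows that the distortion of GT identifies exactly the rectifiable part of an arbitrary measure.

The standard bounds on the Wasserstein distance to a Gaussian need finite relative entropy [Tal96] or a Stein kernel [LNP15, CFP19], so they do not apply to point clouds. We use Eldan's stochastic localization [Eld13] and the martingale coupling of Eldan, Mikulincer and Zhai [EMZ20]; see also [AXY25]. The new step is to bound the cost of this coupling by the quadratic variation of the covariance in the Bures metric.

Rectifiability has several square function characterizations. Those using Jones' $\beta$-numbers [Tol15, AT15, ENV16] or density differences [TT15] fix the dimension and assume density bounds. Those using $W_1$ distances to flat measures assume doubling [ADT16, ATT20], and the off-support square functions of [DEM21] concern Ahlfors regular measures. The closest result is Dąbrowski's [Dab21]. It needs no density or doubling assumption, but it fixes the dimension and compares the whole measure with flat measures. Our criterion uses only second moments, and refers to no dimension, density or reference plane. The proof that it is sufficient uses none of these results.

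## 2 Background

Throughout, $\alpha$ is an arbitrary Borel probability measure on $\mathbb R^m$. Balls $B_r(x)$ are closed, and $|\cdot|$ is the Euclidean norm on vectors, matrices and tensors.

**Optimal transport concepts.** Let $W_2$ be the quadratic Wasserstein distance. The Bures distance is $d_{\rm cov}(C,D)=W_2(\mathcal N(0,C),\mathcal N(0,D))$. For symmetric $H$, set
$$\|H\|_C^2:=\sup_{S=S^{\mathsf T}}\big(\operatorname{tr}SH-\operatorname{tr}SCS\big)=\frac12\sum_{i,j}\frac{H_{ij}^2}{c_i+c_j},\tag{1}$$
where the sum is written in an eigenbasis of $C$, with eigenvalues $c_i$ and $0/0=0$. This norm decreases when $C$ increases.

We use the following facts about positive definite $C,D$ [BJL19]. The distance $d_{\rm cov}$ is the Riemannian distance of (1). There is a unique positive definite $G$ with $GCG=D$, it is smooth in $(C,D)$, and for $Z\sim\mathcal N(0,C)$,
$$d_{\rm cov}^2(C,D)=\mathbb E|Z-GZ|^2=\max_{G'\succ0}\operatorname{tr}\big[(I-G')C+(I-G'^{-1})D\big].\tag{2}$$
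The maximum is attained at $G$.

**Mean shift, WT and GT.** For $y\in\mathbb R^m$ and $\varepsilon>0$, define the localized measure
$$\nu_{y,\varepsilon}(d\xi):=\frac{e^{-|\xi-y|^2/2\varepsilon^2}\alpha(d\xi)}{p_\varepsilon(y)},\qquad p_\varepsilon(y):=\int e^{-|\xi-y|^2/2\varepsilon^2}\alpha(d\xi).$$
Denote its mean by $\mu_\varepsilon(y)$ and its covariance by $\Sigma_\varepsilon(y)$. At scale $\varepsilon$, with a parameter $\lambda>0$, the three methods generate the distances
$$d_{\rm MS}(y,y')=|\mu_\varepsilon(y)-\mu_\varepsilon(y')|,\qquad d_{\rm WT}(y,y')=W_2(\nu_{y,\varepsilon},\nu_{y',\varepsilon}),$$
$$d_{\rm GT}(y,y')=\big(|y-y'|^2+\lambda\, d_{\rm cov}^2(\Sigma_\varepsilon(y),\Sigma_\varepsilon(y'))\big)^{1/2}.$$
All the matrices $\Sigma_\varepsilon(y)$ have the same range, the direction space of the affine hull of $\operatorname{supp}\alpha$. The facts above therefore apply to them on that subspace.

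**Rectifiability.** For $0\le k\le m$, call a Borel set $F$ a *$k$-piece* of $\alpha$ if it lies in a rotated $k$-dimensional Lipschitz graph and $\alpha|_F\ll\mathcal H^k$. For $k=0$ the graph is a point, and for $k=m$ it is $\mathbb R^m$. The *rectifiable part* $\alpha_{\rm rect}$ is the restriction of $\alpha$ to a countable union of pieces having the largest possible measure. We call $\alpha$ *rectifiable* if $\alpha=\alpha_{\rm rect}$. Pieces of different dimensions may occur together and may intersect.

## 3 The distortion of the Gaussian transform

**The anisotropy tensor.** Infinitesimal GT neighborhoods are ellipsoids (compare [JMW20, Theorem 3.4]). They are described by the following tensor.

**Definition 1.** Let $H_\varepsilon(y)$ be the quadratic form $u\mapsto\|\partial_u\Sigma_\varepsilon(y)\|^2_{\Sigma_\varepsilon(y)}$. The *GT energy density* is $h_\varepsilon(y):=\operatorname{tr}H_\varepsilon(y)$.

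Thus the metric tensor of $d_{\rm GT}$ is $I+\lambda H_\varepsilon$. To compute it, write $\langle\cdot\rangle$ for the average over $\xi\sim\nu_{y,\varepsilon}$ and put
$$z=\frac{\xi-\mu_\varepsilon(y)}{\varepsilon},\qquad v=\frac{y-\mu_\varepsilon(y)}{\varepsilon},\qquad K=\langle zz^{\mathsf T}\rangle,\qquad T=\langle z^{\otimes3}\rangle.$$
Then $\Sigma_\varepsilon=\varepsilon^2K$ and $\partial_l\Sigma_\varepsilon=\varepsilon T_l$, where $T_l=\langle zz^{\mathsf T}z_l\rangle$. In an eigenbasis of $K$, with eigenvalues $\kappa_1\ge\dots\ge\kappa_m$,
$$h_\varepsilon(y)=\frac12\sum_{i,j,l}\frac{T_{ijl}^2}{\kappa_i+\kappa_j},\qquad T_{ijl}^2\le\kappa_i\langle z_j^2z_l^2\rangle.\tag{3}$$

**Comparison with WT and MS.** The quantity $(d_{\rm WT}^2-d_{\rm MS}^2)^{1/2}$ is the $W_2$ distance between the centered localized measures. It is what WT adds to MS, and GT replaces it by $d_{\rm cov}$.

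Given $x$ and $0<r<\varepsilon$, let $X\sim\nu_{x,\varepsilon}$ and $Z\sim\mathcal N(0,I)$ be independent, and set
$$Y_r=\frac{r^2}{\varepsilon^2}x+\Big(1-\frac{r^2}{\varepsilon^2}\Big)X+r\sqrt{1-\frac{r^2}{\varepsilon^2}}\,Z,\qquad \mathcal E_\varepsilon(x):=27\int_0^\varepsilon\mathbb E\,h_r(Y_r)\,r\,dr.$$

**Theorem 3.1 (GT controls WT).** *For every $m$, $\alpha$, $x$ and $\varepsilon$,*
$$W_2^2\big(\nu_{x,\varepsilon},\,\mathcal N(\mu_\varepsilon(x),\Sigma_\varepsilon(x))\big)\le\mathcal E_\varepsilon(x)<\infty.$$
*Consequently, for all $x,x'$,*
$$0\le\sqrt{d_{\rm WT}^2(x,x')-d_{\rm MS}^2(x,x')}-d_{\rm cov}\big(\Sigma_\varepsilon(x),\Sigma_\varepsilon(x')\big)\le\sqrt{\mathcal E_\varepsilon(x)}+\sqrt{\mathcal E_\varepsilon(x')}.$$

Summed over scales, everything that WT adds to MS on two noisy copies of a data point is bounded by the GT energy.

**Corollary 3.2.** *Let $X\sim\alpha$ and $Z,Z'\sim\mathcal N(0,I)$ be independent. For every $\bar\varepsilon>0$,*
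$$\int_0^{\bar\varepsilon}\frac{\mathbb E\,(d_{\rm WT}^2-d_{\rm MS}^2)(X+\varepsilon Z,\,X+\varepsilon Z')}{\varepsilon^2}\,\frac{d\varepsilon}{\varepsilon}\le80\int_0^{\bar\varepsilon}\mathbb E\,h_\varepsilon(X+\varepsilon Z)\,\frac{d\varepsilon}{\varepsilon}.$$

**Latent structure.** Fix $R\ge3\sqrt m$. Recall that $\sqrt m\,\varepsilon$ is the typical radius of the kernel.

**Definition 2.** Set
$$L(x,\varepsilon):=\sup_{y\ne y'\in B_{R\varepsilon}(x)}\frac{d_{\rm cov}(\Sigma_\varepsilon(y),\Sigma_\varepsilon(y'))}{|y-y'|},\qquad J(x):=\int_0^1L(x,\varepsilon)^2\,\frac{d\varepsilon}{\varepsilon}.$$

The largest factor by which GT stretches a distance in $B_{R\varepsilon}(x)$ is $\sqrt{1+\lambda L^2}$. Since balls are convex, $L^2$ is the maximum over this ball of the top eigenvalue of $H_\varepsilon$. In particular $L$ is continuous.

**Theorem 3.3 (GT characterizes rectifiability).** *For every Borel probability measure $\alpha$ on $\mathbb R^m$,*
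$$\alpha_{\rm rect}=\alpha|_{\{J<\infty\}}.$$
*In particular, $\alpha$ is rectifiable if and only if $J(x)<\infty$ for $\alpha$-almost every $x$.*

**Ideas of the proofs.** Complete proofs are in the supplementary material. As one zooms into a Gaussian, its covariance solves a Riccati equation. For a general measure the same equation holds with a noise term, whose squared Bures norm is the GT energy. We show that the Riccati flow dissipates the Bures distance fast enough to pay for a coupling with the Gaussian. This gives Theorem 3.1.

For Theorem 3.3, ordinary stochastic localization is unsuitable, because its center leaves the balls on which $L$ gives information. We switch off the noise in the directions of small variance and keep the kernel isotropic. The localized measures then cease to be a martingale, but the defect is the sum of the small eigenvalues, which the Bures distortion controls.

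## 4 Examples

**Gaussian data.** If $\alpha$ is Gaussian, then $h_\varepsilon\equiv0$ and every inequality in Theorem 3.1 between distances and energies is an equality.

**Two points.** Let $\alpha=\frac12(\delta_{-1}+\delta_1)$. The localized measures at $\pm1$ are skewed mirror images. Their covariances agree at every scale, yet $d_{\rm WT}>d_{\rm MS}$. So GT distances between data points alone cannot control WT.

**A fine lattice.** Give the points $\xi\in\delta\mathbb Z$ weights proportional to $e^{-\xi^2/2}$, and fix $\varepsilon$. By Poisson summation $h_\varepsilon=O(e^{-c/\delta^2})$ as $\delta\to0$. However, $\nu_{x,\varepsilon}$ is at distance at least $c\delta$ from its Gaussian approximation. So the finer scales in Theorem 3.1 cannot be omitted.

**Junctions and fractals.** Theorem 3.3 gives $J<\infty$ almost everywhere for length measure on a T-junction, and for two solid blobs joined by a curve. It gives $J=\infty$ almost everywhere for every singular continuous measure on the line, including those of dimension one.

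## 5 Discussion

A single covariance matrix says little about a neighborhood. The covariance field across positions and scales, compared in the Bures distance, controls WT and decides whether the data are carried by manifolds.

Our results concern one application of GT with the Gaussian kernel. We do not treat the truncation kernel or the iterated algorithm. Theorem 3.3 is a population statement, and turning it into a finite sample test remains open. We also do not know the best constant in Theorem 3.1.

# Supplementary Material

## A Comparing WT and GT (proofs of Theorem 3.1 and Corollary 3.2)

**Lemma A.1.** *Let $\Phi=d_{\rm cov}^2$, and let $C,D,G$ be as in (2). Then:*

1. $d\Phi=\operatorname{tr}[(I-G)\,dC]+\operatorname{tr}[(I-G^{-1})\,dD]$.
2. $\frac12\partial_t^2\Phi(C+tH,D)|_{t=0}\le\|G\|_{\rm op}\|H\|_C^2$ *for symmetric $H$.*
3. $\operatorname{tr}[(I-G)C^2]+\operatorname{tr}[(I-G^{-1})D^2]\ge\frac12|C-D|^2$.

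*Proof.* Part 1 follows by differentiating (2) at the maximizer.

For part 2, solve $SC+CS=H$, so that $\|H\|_C^2=\operatorname{tr}SCS$. The vector $(I+tS)Z$ has covariance $C+tH+t^2SCS$. Hence
$$\Phi(C+tH+t^2SCS,D)\le\mathbb E|(I+tS-G)Z|^2=\Phi(C,D)+t\operatorname{tr}[(I-G)H]+t^2\operatorname{tr}SCS.$$
Expand the left side using part 1. The terms of order $0$ and $1$ agree. The terms of order $2$ give $\frac12\partial_t^2\Phi(C+tH,D)|_{t=0}\le\operatorname{tr}(GSCS)$, which implies part 2.

For part 3, use an eigenbasis of $G$, with eigenvalues $g_i$. Then $D_{ij}=g_ig_jC_{ij}$, and the left side minus the right side equals
$$\sum_{i,j}C_{ij}^2\Big[1+g_i^2g_j^2-\frac{g_i+g_j}2(1+g_ig_j)-\frac{(1-g_ig_j)^2}2\Big]=\frac12\sum_{i,j}C_{ij}^2(1+g_ig_j)(1-g_i)(1-g_j).$$
This is $\frac12|C^{1/2}(I-G)C^{1/2}|^2+\frac12|C^{1/2}G(I-G)C^{1/2}|^2\ge0$. ∎

*Proof of Theorem 3.1.* We may work in the affine hull of $\operatorname{supp}\alpha$, so that all covariances are positive definite. The case of a Dirac mass is trivial.

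Let $\mu(\theta,t)$ and $A(\theta,t)$ be the mean and covariance of the probability measure proportional to $e^{\theta\cdot\xi-t|\xi|^2/2}\nu_{x,\varepsilon}(d\xi)$. Take $X\sim\nu_{x,\varepsilon}$ and an independent Brownian motion $W'$. Put $\theta_t=tX+W_t'$, and write $\mu_t,A_t$ for the values at $(\theta_t,t)$.

We recall the equations of stochastic localization [Eld13, EAM22]. By Bayes' rule, the tilted measure at $(\theta_t,t)$ is the law of $X$ given $(\theta_s)_{s\le t}$. The innovation $W_t=\theta_t-\int_0^t\mu_s\,ds$ is a Brownian motion, and Itô's formula gives
$$d\mu_t=A_t\,dW_t,\qquad dA_t=-A_t^2\,dt+\sum_l\partial_{\theta_l}A\,dW_t^l.$$
Since $\theta_t/t\to X$, we have $\mu_t\to X$ in $L^2$. Thus $X=\mu_0+\int_0^\infty A_t\,dW_t$.

Let $D_t=(A_0^{-1}+tI)^{-1}$. Then $\dot D_t=-D_t^2$ and $\int_0^\infty D_t^2\,dt=A_0$. So $\mu_0+\int_0^\infty D_t\,dW_t$ has law $\mathcal N(\mu_0,A_0)$. With $\Delta_t=A_t-D_t$, Itô's isometry yields
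$$W_2^2\big(\nu_{x,\varepsilon},\mathcal N(\mu_0,A_0)\big)\le\mathbb E\int_0^\infty|\Delta_t|^2\,dt.\tag{4}$$

We apply Lemma A.1 to $D_t$ and $C_t:=\frac89A_t+\frac19D_t$. The mixture serves to bound $G$: testing $GC_tG=D_t\preceq9C_t$ on eigenvectors of $G$ gives $G\preceq3I$. We also have $C_t-D_t=\frac89\Delta_t$ and
$$dC_t=-\Big(C_t^2+\frac8{81}\Delta_t^2\Big)dt+\frac89\sum_l\partial_{\theta_l}A\,dW_t^l.$$
Since $C_t\succeq\frac89A_t$, (1) gives $\|\frac89H\|_{C_t}^2\le\frac89\|H\|_{A_t}^2$. The drift of $\Phi(C_t,D_t)$ is therefore at most
$$-\frac12\cdot\frac{64}{81}|\Delta_t|^2+\frac8{81}\operatorname{tr}[(G-I)\Delta_t^2]+3\cdot\frac89\sum_l\|\partial_{\theta_l}A\|_{A_t}^2\le-\frac{16}{81}|\Delta_t|^2+\frac83\sum_l\|\partial_{\theta_l}A\|_{A_t}^2.$$
The process $\Phi(C_t,D_t)$ is nonnegative and starts at $0$. Localization and monotone convergence give
$$\mathbb E\int_0^\infty|\Delta_t|^2\,dt\le\frac{27}2\,\mathbb E\int_0^\infty\sum_l\|\partial_{\theta_l}A\|_{A_t}^2\,dt.\tag{5}$$

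The tilted measure at $(\theta,t)$ is $\nu_{y,r}$, where $r^{-2}=\varepsilon^{-2}+t$ and $y=r^2(\varepsilon^{-2}x+\theta)$. At $\theta=\theta_t$ this point has the law of $Y_r$. The last integrand in (5) is $r^4h_r(y)$, and $|dt|=2r^{-3}dr$. So (4) and (5) prove the first inequality.

For finiteness, (3) gives $\mathbb Eh_r(Y_r)\le\frac m2(\varepsilon^{-2}+t)^2\,\mathbb E|X-\mu_t|^4$. This is bounded in $t$, because conditional Jensen gives $\mathbb E|X-\mu_t|^4\le16\min(\mathbb E|X|^4,\mathbb E|W_t'/t|^4)$.

Finally, center the two localized measures. Gelbrich's inequality, which bounds their $W_2$ distance below by $d_{\rm cov}$, and the triangle inequality give the second assertion. ∎

*Proof of Corollary 3.2.* Put $Y=X+\varepsilon Z$ and $Y'=X+\varepsilon Z'$. Let $\bar h(\varepsilon)=\mathbb Eh_\varepsilon(Y)$ and $\mathcal I=\int_0^{\bar\varepsilon}\bar h(\varepsilon)\,d\varepsilon/\varepsilon$.

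The law of $X$ given $Y$ is $\nu_{Y,\varepsilon}$. Hence, with $x=Y$, the point $Y_r$ has the law of $X+rZ$. Therefore
$$\mathbb E\,\mathcal E_\varepsilon(Y)=27\int_0^\varepsilon\bar h(r)\,r\,dr,\qquad\int_0^{\bar\varepsilon}\mathbb E\,\mathcal E_\varepsilon(Y)\,\frac{d\varepsilon}{\varepsilon^3}\le\frac{27}2\mathcal I.$$
Next use the Maurey–Pisier rotation [Pis86]. For each $\phi\in[0,\pi/2]$, the vector $Z\cos\phi+Z'\sin\phi$ and its derivative in $\phi$ are independent standard Gaussians. Bounding distance by length along this path and applying Cauchy–Schwarz gives
$$\mathbb E\,d_{\rm cov}^2(\Sigma_\varepsilon(Y),\Sigma_\varepsilon(Y'))\le(\pi/2)^2\varepsilon^2\bar h(\varepsilon).$$
Theorem 3.1 and Minkowski's inequality now give the constant $(\pi/2+\sqrt{54})^2<80$. ∎

## B Finite distortion implies rectifiability (Theorem 3.3, first half)

Fix a Borel set $E_0\subset\{J<\infty\}$ with $\alpha(E_0)>0$. It suffices to find a piece of positive measure inside $E_0$. In this section $C$ and $c$ denote positive constants depending only on $m$.

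### B.1 Moment bounds

**Lemma B.1.** *Suppose that $K\preceq2I$ at $(y,\varepsilon)$ and that $\Sigma_\varepsilon$ is $L$-Lipschitz for $d_{\rm cov}$ on $B_\varepsilon(y)$. Let $Q$ be an orthogonal projection and $b=\operatorname{tr}QK$. Then*
$$|T|^2\le CL^2,\qquad\langle|Qz|^2|z|^2\rangle\le C(b+L^2),\qquad\langle|Qz|^4\rangle\le C(b^2+L\sqrt b+L^2).$$

*Proof.* By (1), $|T_l|^2\le8\|T_l\|_K^2\le8L^2$. The other two bounds follow by summing, in a basis adapted to $Q$, the estimate
$$\langle z_i^2z_j^2\rangle\le C\big(K_{ii}K_{jj}+L\sqrt{K_{ii}}+L^2\big).\tag{6}$$

To prove (6), tilt $\nu_{y,\varepsilon}$ by $e^{rz_j}$, where $|r|\le1$. This moves $y$ by $|r|\varepsilon$. Let $\sigma_i(r)$ be the standard deviation of $z_i$ under the tilted measure. Projection onto a line decreases $W_2$, so $\sigma_i(r)\le\sqrt{K_{ii}}+L|r|$. The function $\Lambda(r)=\log\langle e^{rz_j}\rangle$ satisfies $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''=\sigma_j^2$.

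With an independent copy $z'$ of $z$, let
$$\varphi(r):=\tfrac12\big\langle(z_i-z_i')^2e^{r(z_j+z_j')}\big\rangle=\sigma_i(r)^2e^{2\Lambda(r)}.$$
Then
$$\varphi''(0)=\langle z_i^2z_j^2\rangle+K_{ii}K_{jj}-2K_{ij}^2\ge\langle z_i^2z_j^2\rangle-K_{ii}K_{jj}.$$
The inequality $t^2\le2\cosh t-2$ gives $r^2\varphi''(0)\le\varphi(r)+\varphi(-r)-2\varphi(0)$.

Take $r=1/(1+L)$. Then $2\Lambda(\pm r)\le r^2(\sqrt{K_{jj}}+Lr)^2\le6$, so
$$\varphi(\pm r)-\varphi(0)\le C\big[r^2K_{ii}(K_{jj}+L^2)+Lr\sqrt{K_{ii}}+L^2r^2\big].$$
Dividing by $r^2$ and using $K_{ii}\le2$ proves (6). ∎

### B.2 Choosing the dimension and a starting point

Let $\hat\nu_{x,\varepsilon}$ be the law of $(\xi-x)/\varepsilon$ under $\nu_{x,\varepsilon}$. A *Gaussian limit at $x$* is a possibly degenerate Gaussian that is a weak limit of $\hat\nu_{x,\varepsilon_j}$ for some $\varepsilon_j\to0$.

**Lemma B.2.** *Suppose that $\varepsilon_j\to0$, that $L(x,\varepsilon_j)\to0$, and that $K$ and $v$ are bounded at $(y_j,\varepsilon_j)$ for some $y_j\in B_{R\varepsilon_j}(x)$. Then, along a subsequence, $K(y_j,\varepsilon_j)$ converges to the covariance of a Gaussian limit at $x$. Moreover, a Gaussian limit exists at $\alpha$-almost every $x$ with $J(x)<\infty$.*

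*Proof.* The logarithmic Laplace transform of $\hat\nu_{x,\varepsilon}$ vanishes at $0$. At $u$ it has gradient $u-v(x+\varepsilon u,\varepsilon)$ and Hessian $K(x+\varepsilon u,\varepsilon)$.

Pass to a subsequence along which $K(y_j,\varepsilon_j)$ converges. Since $L\to0$, the Hessians converge to the same matrix uniformly on $|u|\le R$. The gradients are bounded at one point of this ball. So a further subsequence of the transforms converges there to a quadratic polynomial, which implies weak convergence to the corresponding Gaussian.

For $\alpha$-almost every $x$ we have $\liminf_{r\to0}r^{-m}\alpha(B_r(x))>0$ [Mat95, Theorem 2.12]. Then $\psi(r)=r^{-m-1}\alpha(B_r(x))$ tends to infinity as $r\to0$. Nearly maximizing $\psi$ on $[1/j,\infty)$ gives $r_j\to0$ with $\psi(r)\le2\psi(r_j)$ for all $r\ge r_j$.

If $J(x)<\infty$, choose $\varepsilon_j\in[r_j,2r_j]$ with $L(x,\varepsilon_j)\to0$. The polynomial growth just obtained bounds the second moments of $\hat\nu_{x,\varepsilon_j}$. So the first part applies with $y_j=x$. ∎

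Given an integer $k\in[0,m]$, define two functions of $(y,\varepsilon)$:
$$b=\sum_{i>k}\kappa_i,\qquad q=\sum_{i\le k}(\kappa_i-1)^2.$$
Given also $\eta>0$, call $(x,\varepsilon)$ *thick* if some $y\in B_{R\varepsilon}(x)$ has $K\preceq2I$, $|v|\le1$ and $b\ge\eta$. This is a closed condition. Put
$$g(x,\varepsilon)=L(x,\varepsilon)^2+\mathbf 1\{(x,\varepsilon)\text{ is thick}\}.$$

**Lemma B.3.** *There is $k$ such that, for all $\eta,\delta>0$, one can find a compact $E\subset E_0$ and a pair $(y_0,\varepsilon_0)$ with:*

1. $\int_0^{\varepsilon_0}g(x,\varepsilon)\,d\varepsilon/\varepsilon\le\delta$ *for all* $x\in E$;
2. $\nu_{y_0,\varepsilon_0}(E^c)\le\delta$;
3. $b+4q+4|v|^2\le\delta$ *at* $(y_0,\varepsilon_0)$.

*Proof.* Let $k(x)$ be the largest rank of the covariance of a Gaussian limit at $x$. This function is Borel, since $\hat\nu_{x,\varepsilon}$ is continuous in $(x,\varepsilon)$ and the Gaussians of each rank form a $\sigma$-compact family. Choose $k$ so that $E_1=E_0\cap\{k(x)=k\}$ has positive measure.

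Let $x\in E_1$. By Lemma B.2, a sequence of thick scales tending to $0$ with $L\to0$ would give a limit of rank greater than $k$. So $L(x,\cdot)$ is bounded away from $0$ on sufficiently small thick scales. Hence $\int_0^1g(x,\varepsilon)\,d\varepsilon/\varepsilon<\infty$. We can therefore choose a compact $E\subset E_1$ of positive measure on which item 1 holds for all sufficiently small $\varepsilon_0$.

Let $x_0\in E$ be an $\alpha$-density point of $E$, and let $\hat\nu_{x_0,\varepsilon_j}\to\mathcal N(w_0,K_*)$ with $K_*$ of rank $k$. For each fixed $t>0$,
$$\nu_{x_0,\varepsilon_j}\big(B_{t\varepsilon_j}(x_0)\setminus E\big)\le e^{t^2/2}\,\frac{\alpha(B_{t\varepsilon_j}(x_0)\setminus E)}{\alpha(B_{t\varepsilon_j}(x_0))}\to0.$$
By tightness, $\nu_{x_0,\varepsilon_j}(E^c)\to0$.

Take $y_0=x_0+\varepsilon_jw_0$ and $\varepsilon_0=\rho\varepsilon_j$, with $\rho<1$. In the coordinate $w=(\xi-x_0)/\varepsilon_j$, the measure $\nu_{y_0,\varepsilon_0}$ is $\hat\nu_{x_0,\varepsilon_j}$ reweighted by $\exp(|w|^2/2-|w-w_0|^2/2\rho^2)$. This weight is positive and has Gaussian decay. So, as $j\to\infty$, the mass of $E^c$ tends to $0$ and the moments converge to those of the reweighted Gaussian.

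That Gaussian has mean $w_0+O(\rho^2)$ and covariance $\rho^2(P_*+O(\rho^2))$, where $P_*$ projects onto the range of $K_*$. Taking $\rho$ small and then $j$ large gives all three items. ∎

### B.3 Localization along the principal directions

We will choose $c_0\in(0,1/16]$, then $\eta$, then $\delta<c_0$, each depending only on $m$. Take $k,E,y_0,\varepsilon_0$ from Lemma B.3.

On the open set where $b+4q<1/8$, let $P$ be the projection onto the top $k$ eigenvectors of $K$, and let $Q=I-P$. There $P$, $b$ and $q$ are smooth functions of $K$ with bounded first and second derivatives. Put
$$\ell=\log\frac{p_\varepsilon(y)}{\varepsilon^k},\qquad V=b+4q+4|v|^2+|P-P_0|^2+(\ell-\ell_0)^2,$$
where $P_0,\ell_0$ are the values at $(y_0,\varepsilon_0)$. Outside that open set put $V=\infty$.

Let $\varepsilon_s=\varepsilon_0e^{-s/2}$, and solve
$$dY_s=\varepsilon_s(-v\,ds+P\,dW_s),\qquad Y_0=y_0.$$
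All quantities are now evaluated at $(Y_s,\varepsilon_s)$, and $\nu_s=\nu_{Y_s,\varepsilon_s}$. We stop at the first time $\tau$ at which
$$V\ge c_0,\qquad\text{or}\qquad\int_0^sb\ge1,\qquad\text{or}\qquad\nu_s(E^c)\ge\tfrac14.$$
Up to $\tau$ the coefficients are smooth and bounded, so the solution exists.

Set $\zeta=(\xi-Y_s)/\varepsilon_s=z-v$. Let $f_s(\xi)=e^{-|\zeta|^2/2}/p_{\varepsilon_s}(Y_s)$ be the density of $\nu_s$ with respect to $\alpha$. We have $d\zeta=(\frac12\zeta+v)\,ds-P\,dW$, and hence
$$d\,e^{-|\zeta|^2/2}=e^{-|\zeta|^2/2}\Big[\zeta\cdot P\,dW-\tfrac12\big(|Q\zeta|^2+2\zeta\cdot v+k\big)ds\Big].$$
Gaussian decay justifies integrating such identities in $\xi$. Using $\langle\zeta\rangle=-v$ and Itô's formula, we obtain in turn
$$\begin{aligned}
d\ell&=-v\cdot P\,dW+\tfrac12(|v|^2-b)\,ds,\\
df&=f\big[z\cdot P\,dW-\tfrac12(|Qz|^2-b)\,ds\big],\\
d\mu&=\varepsilon_s\big[KP\,dW-\tfrac12\langle z|Qz|^2\rangle\,ds\big],\\
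dv&=(I-K)P\,dW+\tfrac12\big(\langle z|Qz|^2\rangle-v\big)ds,\\
dK&=\textstyle\sum_lT_l\,(P\,dW)_l+\big(K-KPK-\tfrac12M\big)ds,
\end{aligned}\tag{7}$$
where $M=\langle zz^{\mathsf T}(|Qz|^2-b)\rangle$.

For each $\xi$, the process $\tilde f_s=f_s\exp(-\frac12\int_0^sb)$, stopped at $\tau$, is thus a nonnegative supermartingale. Up to $\tau$ we have $\tilde f\le f\le2\tilde f$. Consequently, as measures,
$$\mathbb E\,\nu_{s\wedge\tau}\le2\nu_0,\qquad\mathbb E[\mathbf 1_{\tau>s}\nu_s]\le2\,\mathbb E[\mathbf 1_{\tau>n}\nu_n]\quad(0\le n\le s).\tag{8}$$

At any $(y,\varepsilon)$ with $V\le c_0$ we have $\operatorname{tr}K+|v|^2\le2m$. Markov's inequality then gives
$$\nu_{y,\varepsilon}\big(B_{2\sqrt m\,\varepsilon}(y)\big)\ge\tfrac12.\tag{9}$$

**Lemma B.4.** *For every sufficiently small $c_0$, one can choose $\eta$ and $\delta$ so that $\mathbb P(\tau=\infty)\ge3/4$.*

*Proof.* Let $L_s$ be the $d_{\rm cov}$-Lipschitz constant of $\Sigma_{\varepsilon_s}$ on $B_{\varepsilon_s}(Y_s)$. Put $g_s=L_s^2+\mathbf 1\{b\ge\eta\}$.

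Before $\tau$, the set $E\cap B_{2\sqrt m\,\varepsilon_s}(Y_s)$ has $\nu_s$-measure at least $1/4$, by (9). Each of its points $x$ satisfies $B_{\varepsilon_s}(Y_s)\subset B_{R\varepsilon_s}(x)$, so $g_s\le g(x,\varepsilon_s)$. Hence $g_s\le4\int_Eg(x,\varepsilon_s)\,\nu_s(dx)$. By (8) and Lemma B.3,
$$\mathbb E\int_0^\tau g_s\,ds\le16\delta.\tag{10}$$

Write $\mathcal D$ for the drift of a process. Lemma B.1 gives $|M|\le C(b+L_s^2)$ and bounds the second order Itô terms of $b$, $q$ and $P$ by $CL_s^2$. The gradient of $b$ with respect to $K$ is $Q$, and $\operatorname{tr}QM\le\langle|Qz|^4\rangle$. So, for small $c_0$,
$$\mathcal Db\ge b-C(b^2+L_s\sqrt b+L_s^2)\ge\tfrac12b-CL_s^2,\qquad|\mathcal Db|\le C(b+L_s^2).$$

Take a smooth $\chi:[0,1]\to[0,2\eta]$ with $\chi(t)=t$ on $[0,\eta]$. Then $\mathcal D\chi(b)\ge\frac12b-C_\eta g_s$. Indeed, for $b<\eta$ this is the last estimate, and for $b\ge\eta$ every term is bounded by $C_\eta(1+L_s^2)=C_\eta g_s$. Taking expectations and using (10),
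$$\mathbb E\int_0^\tau b\,ds\le4\eta+C_\eta\delta.\tag{11}$$

The gradient of $q$ is $2P(K-I)$. The derivative of $P$ in the direction $K-KPK$ vanishes, because this matrix commutes with $K$. Thus (7) gives
$$\begin{aligned}
\mathcal Dq&\le-q+C(b+L_s^2),&\mathcal D|v|^2&\le-\tfrac12|v|^2+q+CL_s^2,\\
\mathcal D|P-P_0|^2&\le C(b+L_s^2),&\mathcal D(\ell-\ell_0)^2&\le2|v|^2+b.
\end{aligned}$$
In $V$ the terms in $q$ and $|v|^2$ cancel, leaving $\mathcal DV\le C(b+L_s^2)$. By (10) and (11), $\mathbb EV_{s\wedge\tau}\le C\eta+C_\eta\delta$ for all $s$.

Apply Markov's inequality to each of the three stopping rules, using (11) for the second and (8) for the third. This gives
$$\mathbb P(\tau<\infty)\le\frac{C\eta+C_\eta\delta}{c_0}+(4\eta+C_\eta\delta)+8\delta.$$
Choose $\eta$ small and then $\delta$ small. ∎

### B.4 Extracting a Lipschitz graph

For integers $n\ge0$, let $U_n=\{y:V(y,\varepsilon_n)<c_0\}$.

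**Lemma B.5.** *There is $N$, depending only on $m$ and not on $c_0$, such that*
$$F=\{x\in E:\operatorname{dist}(x,U_n)<N\varepsilon_n\text{ for all }n\ge0\}$$
*has positive $\alpha$-measure.*

*Proof.* On $\{\tau=\infty\}$ the process $Y_s$ converges almost surely, since $\varepsilon_s$ decays exponentially. Its limit $Y_\infty$ lies in $E$, since $\operatorname{dist}(Y_s,E)\le2\sqrt m\,\varepsilon_s$. Also $\nu_s\to\delta_{Y_\infty}$ weakly.

Let $\omega(\cdot)=\mathbb P(\tau=\infty,\,Y_\infty\in\cdot)$, so that $\omega(E)\ge3/4$. Testing (8) on nonnegative bounded continuous functions and using Fatou's lemma gives
$$\omega\le2\,\mathbb E[\mathbf 1_{\tau>n}\nu_n]\qquad\text{for every }n.\tag{12}$$
In particular $\omega\ll\alpha$.

For fixed $\xi$, the equations for $\zeta$ and $f$ give
$$\mathcal D(\tilde f|\zeta|^2)=\tilde f\Big[-|\zeta|^2+2|Q\zeta|^2+2Q\zeta\cdot v+k-\tfrac12|Qz|^2|\zeta|^2\Big]\le\tilde f\,(C-|\zeta|^2).$$
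The inequality uses $|v|\le1$, $|Qz|\ge|Q\zeta|-1$ and $|\zeta|\ge|Q\zeta|$. So the nonnegative process $e^s\tilde f|\zeta|^2$ has drift at most $Ce^s\tilde f$. Since $\tilde f$ is a supermartingale, localization and Fatou's lemma give
$$\mathbb E\big[\mathbf 1_{\tau>n}f_n(\xi)|\zeta_n|^2\big]\le Cf_0(\xi)(1+|\zeta_0|^2).\tag{13}$$

Let $F_n$ be the set of $\xi$ for which $n$ is the first index with $\operatorname{dist}(\xi,U_n)\ge N\varepsilon_n$. If $\tau>n$ then $Y_n\in U_n$, so $|\zeta_n|\ge N$ on $F_n$. The sets $F_n$ are disjoint. By (12) and (13),
$$\sum_n\omega(F_n)\le\frac C{N^2}\int(1+|\zeta_0|^2)\,d\nu_0\le\frac C{N^2}.$$
For large $N$ we get $\omega(F)\ge1/2$, and hence $\alpha(F)>0$. ∎

*Conclusion of the first half.* Let $\Theta=e^{\ell_0}$. For $x\in F$ and $n\ge0$, choose $y\in U_n$ within $N\varepsilon_n$ of $x$. Then $p_{\varepsilon_n}(y)/(\Theta\varepsilon_n^k)\in[e^{-1},e]$. The definition of $p$ and (9) give
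$$\alpha(B_{\varepsilon_n}(x))\le e^{(N+1)^2/2}p_{\varepsilon_n}(y),\qquad\alpha\big(B_{(N+2\sqrt m)\varepsilon_n}(x)\big)\ge\tfrac12p_{\varepsilon_n}(y).$$
Therefore, with constants independent of $c_0$,
$$c\,\Theta r^k\le\alpha(B_r(x))\le C\,\Theta r^k\qquad(x\in F,\ 0<r\le\varepsilon_0).\tag{14}$$
The upper bound implies $\alpha|_F\ll\mathcal H^k$.

Put $Q_0=I-P_0$. Suppose that $x,x'\in F$ satisfy $0<r:=|x-x'|\le\varepsilon_0$ and $|Q_0(x-x')|\ge r/2$. Choose $n$ with $\varepsilon_{n+1}<r\le\varepsilon_n$, choose $y$ as above, and write $\zeta=(\xi-y)/\varepsilon_n$.

One of the two points, say $x''$, has $|Q_0(x''-y)|\ge r/4$. On $B_{r/8}(x'')$ we have $|Q_0\zeta|\ge1/16$ and $|\zeta|\le N+2$. So (14) gives $\langle|Q_0\zeta|^2\rangle\ge c$. On the other hand, $y\in U_n$ gives
$$\langle|Q_0\zeta|^2\rangle\le b+|P-P_0||K|+|v|^2\le C\sqrt{c_0}.$$
For small $c_0$ this is a contradiction.

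Thus every subset of $F$ of diameter at most $\varepsilon_0$ lies in a Lipschitz graph over the range of $P_0$. One such Borel subset has positive measure, and it is the required $k$-piece. ∎

## C Rectifiability implies finite distortion (Theorem 3.3, second half)

Constants may now depend on $\alpha$, $R$ and the point $x$.

**Atoms.** If $\alpha(\{x\})>0$, then $p_\varepsilon\ge c$ on $B_{R\varepsilon}(x)$. By (3),
$$L(x,\varepsilon)^2\le\frac m2\sup_{B_{R\varepsilon}(x)}\langle|z|^4\rangle\le C\int\frac{|\xi-x|^4}{\varepsilon^4}e^{-|\xi-x|^2/4\varepsilon^2}\,\alpha(d\xi).$$
Fubini's theorem gives $J(x)<\infty$.

By inner regularity, it remains to treat a compact $k$-piece $F$ in a Lipschitz graph $\Gamma$, with $k\ge1$. Embedding $\mathbb R^m$ in $\mathbb R^{m+1}$ and keeping $R$ does not change $L$, so we may assume $k<m$. No lower bound on $R$ is used below.

**Flatness coefficients.** With infima over affine $k$-planes $\Pi$ and constants $t\ge0$, define
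$$a(x,r)=\frac1{r^{k+1}}\inf_{t,\Pi}\,\sup\Big\{\int\varphi\,d(\alpha-t\mathcal H^k|_\Pi):\operatorname{Lip}\varphi\le1,\ \operatorname{supp}\varphi\subset B_r(x)\Big\},$$
$$\beta_\sigma(x,r)^2=\frac1{r^{k+2}}\inf_\Pi\int_{B_r(x)}\operatorname{dist}(\xi,\Pi)^2\,\sigma(d\xi).$$
We use two results of Tolsa.

- For any finite measure $\alpha$, $\int_0^\infty a(x,r)^2\,dr/r<\infty$ for $\mathcal H^k$-almost every $x\in\Gamma$ [Tol15, Lemma 2.1].
- If $\sigma\ll\mathcal H^k|_\Gamma$ is finite, then $\int_0^\infty\beta_\sigma(x,r)^2\,dr/r<\infty$ for $\sigma$-almost every $x$ [Tol15, Theorem 1.1].

**Lemma C.1.** *For $\alpha$-almost every $x\in F$, $\int_0^\infty\beta_\alpha(x,r)^2\,dr/r<\infty$.*

*Proof.* We move the mass onto $\Gamma$, in the spirit of [Tol15, Section 2.3]. Let $d(\xi)=\operatorname{dist}(\xi,F)$. Keep $\alpha|_F$ in place, and spread the mass at each $\xi\notin F$ according to normalized $\mathcal H^k$ on $\Gamma\cap B_{2d(\xi)}(\xi)$. The resulting probability measure satisfies $\alpha|_F\le\sigma\ll\mathcal H^k|_\Gamma$.

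For $x\in F$, mass in $B_r(x)$ stays in $B_{3r}(x)$. Hence
$$\beta_\alpha(x,r)^2\le C\beta_\sigma(x,3r)^2+Cr^{-k-2}\int_{B_r(x)}d(\xi)^2\,\alpha(d\xi).$$
Tolsa's theorem handles the first term. The integral of the second against $\mathcal H^k|_F(dx)\,dr/r$ is at most $C\int_{F^c}d(\xi)^2\int_{d(\xi)}^\infty r^{-3}\,dr\,\alpha(d\xi)<\infty$. ∎

*Conclusion of the second half.* For $\alpha$-almost every $x\in F$, the measures $\alpha_\varepsilon=\varepsilon^{-k}\alpha(x+\varepsilon\,\cdot)$ converge vaguely to a positive multiple of $\mathcal H^k$ on a linear $k$-plane. This is [AFP00, Theorem 2.83] for $\alpha|_F$, and it passes to $\alpha$ at density points of $F$.

Fix such an $x$ at which the integrals of $a^2$ and $\beta_\alpha^2$ are also finite. Then $\alpha(B_r(x))\le Cr^k$ for all $r$. It follows that, as $\varepsilon\to0$ and uniformly for $y=x+\varepsilon u$ with $|u|\le R$:

- $p_\varepsilon(y)$ is comparable to $\varepsilon^k$;
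- $v$ and $\langle|z|^4\rangle$ are bounded;
- $K$ converges to a projection of rank $k$.

We take $\varepsilon$ small enough that $\kappa_k\ge1/2$ at both scales $\varepsilon$ and $2\varepsilon$.

*Third moments.* Put $\Psi(w)=(w_1-w_2)\otimes(w_1-w_3)\otimes(w_1-w_4)$ and $\varrho^2=\sum_{i=1}^4|w_i-u|^2$. Then
$$T=\Big(\frac{\varepsilon^k}{p_\varepsilon(y)}\Big)^4\int\Psi(w)\,e^{-\varrho^2/2}\,\alpha_\varepsilon^{\otimes4}(dw).$$
Write $e^{-\varrho^2/2}=\sum_{j\ge0}\chi_j(\varrho)$, where $\chi_j$ is supported in $[0,2^j]$ and has supremum and Lipschitz constant at most $Ce^{-c4^j}$.

The $j$th integral vanishes if $\alpha_\varepsilon$ is replaced by any flat measure $t\mathcal H^k|_\Pi$. Indeed, reflection through the point of $\Pi$ nearest to $u$ preserves that measure and $\varrho$, and changes the sign of $\Psi$.

Let $R_j=2(R+2^j)$, and take the rescaling of a flat measure that nearly attains $a(x,R_j\varepsilon)$. Its mass in $B_{R_j/2}(0)$ is at most $CR_j^k$, as the test function $(R_j-|w|)_+$ shows. Replacing the four factors one at a time bounds the $j$th integral by $CR_j^{C}e^{-c4^j}a(x,R_j\varepsilon)$. By Cauchy–Schwarz,
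$$|T|^2\le C\sum_j2^{-j}a(x,R_j\varepsilon)^2.\tag{15}$$

*Small eigenvalues.* Let $K'=K(x,2\varepsilon)$. Let $Q'$ project onto its last $m-k$ eigenvectors, and put $b'=\operatorname{tr}Q'K'$. Then $b'$ is at most $2^k$ times the $(k+1)$st elementary symmetric function of the eigenvalues of $K'$. By the Cauchy–Binet formula,
$$b'\le C\,\mathbb E\big|(w_1-w_1')\wedge\dots\wedge(w_{k+1}-w_{k+1}')\big|^2,$$
where the $w_i,w_i'$ are independent with law proportional to $e^{-|w|^2/8}\alpha_\varepsilon(dw)$.

If all these points lie in $B_{2^j}(0)$, then for any $k$-plane $\Pi$ the wedge has norm at most $C2^{jk}$ times the sum of their distances to $\Pi$. Split the expectation according to the least such $j\ge0$, and optimize $\Pi$ separately for each $j$. The Gaussian weight gives
$$b'\le C\sum_j2^{-j}\beta_\alpha(x,2^j\varepsilon)^2.\tag{16}$$

*The energy density.* Comparing kernels gives $(1+|z|^2)\nu_{y,\varepsilon}\le C\nu_{x,2\varepsilon}$. Since $\varepsilon Q'z$ is $Q'(\xi-\mu_{2\varepsilon}(x))$ minus its $\nu_{y,\varepsilon}$-mean, we obtain $\langle(1+|z|^2)|Q'z|^2\rangle\le Cb'$.

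Let $Q$ project onto the last $m-k$ eigenvectors of $K=K(y,\varepsilon)$. Then
$$|Q-Q'|^2=2\operatorname{tr}Q'(I-Q)\le4\operatorname{tr}Q'K\le Cb'.$$
Hence $\langle|Qz|^2|z|^2\rangle\le Cb'$.

In (3), the terms with $i\le k$ or $j\le k$ sum to at most $|T|^2$. The others sum to at most $m\langle|Qz|^2|z|^2\rangle$. By (15) and (16), for small $\varepsilon$,
$$L(x,\varepsilon)^2\le\sup_{B_{R\varepsilon}(x)}h_\varepsilon\le C\sum_j2^{-j}\big[a(x,R_j\varepsilon)^2+\beta_\alpha(x,2^j\varepsilon)^2\big].$$
The right side is integrable against $d\varepsilon/\varepsilon$, and $L(x,\cdot)$ is continuous on $(0,1]$. Thus $J(x)<\infty$. Together with Section B, this proves Theorem 3.3. ∎
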